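# Audited Policy Optimization: Minimax Regret for Linear MDPs with Adversarial Losses and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy optimization methods are valued for their robustness. Their incremental updates keep working when the losses change arbitrarily between episodes, where greedy value-based methods fail. With linear function approximation, this robustness has so far come with a worse dependence on the dimension and the horizon.

We show that this price is unnecessary. We consider linear MDPs with dimension $d$, horizon $H$, $A$ actions, unknown transitions, obliviously adversarial losses and bandit feedback. We give a polynomial-time policy optimization algorithm, AUPO, whose expected regret over $K$ episodes is $\widetilde O\big(\sqrt{H^3dK\min\{d,\log A\}}\big)$ plus a lower-order term. A lower bound for fixed losses matches the leading term in all four parameters, up to logarithmic factors.

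## 1 Introduction

A reinforcement learning algorithm should use few samples when its environment is benign, and should remain reliable when it is not. In linear Markov decision processes (MDPs; Jin et al., 2020), different algorithms meet these two goals. Value-based methods attain the minimax regret $\widetilde O(d\sqrt{H^3K})$, provided the losses never change (He et al., 2023; Agarwal et al., 2023). Policy optimization tolerates changing losses, but with weaker bounds. *Can one policy optimization method be robust to adversarial losses and statistically optimal?*

Our starting point is the work of Zanette, Cheng and Agarwal (2021). Their algorithm COPOE reduced the sample complexity of PC-PG (Agarwal et al., 2020) to $\widetilde O(d^3/((1-\gamma)^{13}\epsilon^3))$. They asked whether policy optimization can match the best value-based methods, and expected that stronger data reuse would be needed. Later work reached $\sqrt K$ regret for fixed or fully observed losses (Sherman et al., 2024).

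The closest results concern adversarial losses with bandit feedback. Liu, Wei and Zimmert (2024) obtained regret $\widetilde O(\sqrt{d^7H^7K})$ with an inefficient algorithm and $K^{3/4}$ with an efficient one. Liu, Wei and Zhou (2026) gave the first polynomial-time $\sqrt K$ bound; see also Kulkarni et al. (2026). To our knowledge, the minimax rate was known only for tabular MDPs (Li and Tsuchiya, 2026; Zhang, 2026).

We present AUPO (*Audited Policy Optimization*). Like COPOE, it uses exponentiated weights, a known set and bonuses. It adds four components.

- **A reusable critic.** Past transitions are accessed only through noisy regressions. They can then evaluate about $\sqrt K$ adaptively chosen policies with error about $K^{-3/8}$. The square of this error is negligible, but the error itself is not.
- **Audits.** Virtual bettors use fresh data to wager on the critic's errors. The critic is chosen within its confidence set so that the bettors can profit only if it is pessimistic along the learner's own policy. This controls the *cumulative* error without feeding the noise of the audit into the critic's estimate.
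- **A bonus for changing variances.** The bonus is the increment of the audit's cumulative standard deviation. Its cost obeys a law of total variance, although the adversary keeps changing the value function.
- **Frozen and tilted policies.** Freezing the sampling policy for an epoch makes least squares unbiased for the epoch's average loss. A small tilt of that policy recovers what freezing loses.

**Theorem 1 (Informal).** *For $K\ge\mathrm{poly}(d,H)$, the minimax expected regret of adversarial linear MDPs with bandit feedback is $\widetilde\Theta\big(\sqrt{H^3dK\min\{d,\log A\}}\big)$, and AUPO attains it in polynomial time.*

Appendix A credits the sources of the techniques.

## 2 Preliminaries

We consider an episodic MDP with a standard Borel state space, $A\ge2$ actions, horizon $H$, a fixed initial state $s_1$ and unknown kernels $P_h$. We write $z=(s,a)$. Before the interaction, an adversary fixes loss functions $\ell_{t,h}(z)\in[0,1]$ for $t\le K$ and $h\le H$.

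In episode $t$ the learner runs a Markov policy $\pi_t$. It observes its own trajectory and, at each step, a loss $c_h\in[0,1]$ drawn independently with mean $\ell_{t,h}(z_h)$. There is no simulator.

**Definition (Linear MDP).** There are known features $\phi_h(z)\in\mathbb R^d$ with $\|\phi_h(z)\|_2\le1$, and unknown vectors $\theta_{t,h}$ and vector measures $\psi_h$, such that
$$\ell_{t,h}=\phi_h^\top\theta_{t,h},\qquad P_h(\cdot|z)=\phi_h(z)^\top\psi_h(\cdot).$$
Moreover $\|\theta_{t,h}\|_2\le\sqrt d$, and $w_f:=\int f\,d\psi_h$ satisfies $\|w_f\|_2\le\sqrt d\,\|f\|_\infty$.

Thus $P_hf=\phi_h^\top w_f$. We drop $h$ and $z$ when they are clear. The symbol $\mathbb E_\pi f_h$ denotes the mean of $f_h(z_h)$ along a fresh trajectory of $\pi$, with $f_h$ held fixed. We also write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. With $J(\pi;\ell)=\sum_h\mathbb E_\pi\ell_h$, the regret is
$$\mathrm{Reg}_K=\mathbb E\sum_tJ(\pi_t;\ell_t)-\inf_\pi\sum_tJ(\pi;\ell_t).$$

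Given a base policy $\mu$, let $\langle X,Y\rangle_\mu=\sum_h\mathbb E_\mu X_hY_h$. To *center* $X$ is to subtract $X_h(s,\mu)$. Let $\mathsf Af$ be the advantage function of $\mu$ for the loss $f=(f_h)$. Advantages are among the increments of the Doob martingale of $\sum_hf_h(z_h)$, so
$$\|\mathsf Af\|_\mu^2\le\mathbb E_\mu\Big(\sum_hf_h\Big)^2\le H\sum_h\mathbb E_\mu f_h^2.\tag{1}$$

Let $L=\lceil C_1\log(2dHK)\rceil$. The letters $C,c$ denote universal constants, and "poly" denotes a polynomial in $d,H,L$. The notation $\widetilde O$ hides powers of $L$ only.

## 3 Algorithm

We first arrange that $\log A\le dL$. If this fails, keep at each state a maximal set of actions whose features are $1/(dHK)$-separated, and pad it with duplicates to size $(3dHK)^d$. Action values have weights of norm at most $H\sqrt d$. By the performance difference lemma, this restriction costs at most $H$ in regret.

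The parameters are
$$\iota=L+\log A,\quad B=5H,\quad\alpha=\frac1{16H},\quad\beta=\frac\alpha{144},\quad M=\Big\lceil L\sqrt{\tfrac{dK}{H\iota}}\Big\rceil,\quad N=\Big\lfloor\frac K{3M}\Big\rfloor,$$
$$T=N(HdL+3),\qquad\varrho=C_2BLd\,T^{1/4},\qquad\kappa=C_3B^2\iota^2K^{3/16}.$$
Here $C_2,C_3$, and then $C_1$, are sufficiently large universal constants.

> **Algorithm 1: AUPO.** Let $\mu^1$ be uniform. For epochs $j=1,\dots,N$:
>
> 1. Run $M$ blocks of three consecutive episodes. In each block, assign three roles in uniformly random order.
>    - *Open:* play $\mu^j$ and keep all observations.
>    - *Sealed:* play $\mu^j$ and draw $h$ uniformly. Add $(z_h,s_{h+1})$ to archive $h$ and discard the rest.
>    - *Tilted:* play the policy of Section 3.2 and discard the data.
> 2. For each $h$, compute the known set and the loss estimate. If $j\ge2$, audit critic $j-1$.
> 3. If $j\in\{1,2,4,\dots\}$, start a new audit phase.
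> 4. For $h=H,\dots,1$, compute critic $j$ and $\mu_h^{j+1}$ by (3) and (4).
>
> Play any leftover episodes arbitrarily.

### 3.1 AUPO: Outer loop

Each object below is maintained separately for each step $h$.

**Archive.** Let $(z_i,s_i')$ be the current entries, $\phi_i=\phi(z_i)$ and $\Lambda=I+\sum_i\phi_i\phi_i^\top$. The states $s_i'$ are used only through
$$\mathrm{Query}(f)=\Lambda^{-1}\sum_i\phi_if(s_i')+T^{1/4}\Lambda^{-1/2}g.$$
Here $f$ is first clipped to $[-1,1]$, and $g\sim\mathcal N(0,I)$ is fresh. Each archive receives at most $T$ queries.

**Known state-actions.** Let $\Lambda'$ be $I$ plus the Gram matrix of all open features so far. At the end of epoch $j$, set
$$\omega^j(z)=\varrho\sqrt{\|\phi\|^2_{\Lambda^{-1}}+\|\phi\|^2_{\Lambda'^{-1}}},\qquad u^j(z)=\min\{1,\kappa\,\omega^j(z)^2\}.$$
A pair is *known* if $u^j(z)<1$. Both functions are nonincreasing in $j$.

**Loss estimate.** Let $(z_i,c_i,s_i')_{i\le M}$ be the open data of this epoch and $G=\sum_i\phi_i\phi_i^\top$. Set $p(z)=\phi^\top G^+\phi$ if $\phi\in\mathrm{range}(G)$, and $p(z)=\infty$ otherwise. Define
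$$\hat\ell^j(z)=\mathbf 1\{p(z)\le1\}\Big(\mathrm{clip}_{[-1,2]}\Big(\phi^\top G^+\sum_i\phi_ic_i\Big)-p(z)\Big).$$

**Audit.** The phase started in epoch $n$ audits the critics $j\in I_n=\{n,\dots,\min\{2n,N\}-1\}$. At its start, set
$$\Gamma_0=\Lambda/(n\varrho^2),\qquad S=S_0=\iota B^2\Gamma_0^{-1}.$$
Let $\mathcal Z$ contain all pairs $(s,a)$ such that $s$ has occurred at step $h$ of an open episode. Create one bettor $(z,\lambda)$ for each $z\in\mathcal Z$ and each $\lambda=2^{-i}/(B\|\phi(z)\|_{\Gamma_0^{-1}})$ with $1\le i\le L$. The bettors receive equal capitals $W_{z,\lambda}$ summing to 1.

Critic $j-1$ consists of a vector $\tilde w$, meant to approximate $w_V$ for $V=V^{j-1}_{h+1}$. To audit it in epoch $j$, first form the variance estimate
$$m_1=\mathrm{clip}_{[-1,1]}\big(\phi^\top\mathrm{Query}(V/B)\big),\qquad m_2=\phi^\top\mathrm{Query}(V^2/B^2),$$
$$\hat\sigma^2=1+\big(B^2(m_2-m_1^2)+2B\varrho\|\phi\|_{\Lambda^{-1}}\big)_+.$$
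Then use the open data of epoch $j$ to compute
$$\Gamma=\Gamma_0+\sum_i\frac{\phi_i\phi_i^\top}{\hat\sigma^2(z_i)},\qquad\hat e=\Gamma^{-1}\sum_i\frac{\phi_i\,(\phi_i^\top\tilde w-V(s_i'))}{\hat\sigma^2(z_i)},$$
$$\gamma^j(z)=10\sqrt\iota\,\big(\|\phi\|_{S+\Gamma^{-1}}-\|\phi\|_S\big).$$
Finally, update
$$S\leftarrow S+\Gamma^{-1},\qquad W_{z,\lambda}\leftarrow W_{z,\lambda}\exp\Big(\lambda\phi(z)^\top\hat e-2\lambda^2\|\phi(z)\|^2_{\Gamma^{-1}}-\frac1n\Big).\tag{2}$$
The bonus is $b^j=u^j+\min\{1,\gamma^j\}$, with $\gamma^1=0$.

**Critic and actor.** Let $\hat x^j$ be the mean open feature of epoch $j$. Let $\tilde x^j=\sum_{z,\lambda}W_{z,\lambda}\lambda\phi(z)$ be the total bet. Starting from $V^j_{H+1}=0$, set
$$\tilde w^j=B\,\mathrm{Query}(V^j_{h+1}/B)+\operatorname*{argmax}_{\|y\|_\Lambda\le\varrho/2}\,(\hat x^j-\tilde x^j)^\top y.\tag{3}$$
Let $U_h^j=\phi^\top\tilde w^j$ on known pairs and $U_h^j=-5(H-h)$ elsewhere. Then
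$$Q_h^j=\hat\ell_h^j-b_h^j+U_h^j,\quad V_h^j(s)=-\frac1\beta\log\sum_a\mu_h^j(a|s)e^{-\beta Q_h^j(s,a)},\quad\mu_h^{j+1}=\mu_h^j\,e^{\beta(V_h^j-Q_h^j)}.\tag{4}$$

### 3.2 AUPO: Inner loop

Fix an epoch and let $\mu=\mu^j$. At the start of blocks $1,2,4,\dots$, we *refresh* estimates of the expected future features. Set $\hat\Psi_{k,k}=\phi_k$. For $h<k$ and each coordinate $l$, set
$$\hat\Psi^l_{h,k}=\mathrm{clip}_{[-1,1]}\Big(\phi_h^\top\mathrm{Query}_h\big(\hat\Psi^l_{h+1,k}(\cdot,\mu)\big)\Big).$$

Let $X_1=0$. In block $i$, let $Y_i$ be the centered version of $\mathrm{clip}_{[-1/4,1/4]}(\alpha X_i)$. The tilted policy is $\mu(a|s)(1-Y_i(s,a))$.

After the block, use the epoch's open episodes to form, at each step,
$$\hat\Sigma_i=\frac1i\Big(LI+\sum_{i'<i}\phi_{i'}\phi_{i'}^\top\Big),\qquad\hat\theta_i=\hat\Sigma_i^{-1}\phi_ic_i.$$
Let $\hat g_i$ be the centered version of $\big(\sum_{k\ge h}\hat\Psi_{h,k}^\top\hat\theta_{i,k}\big)_h$, and set $X_{i+1}=X_i+(\hat g_i-X_i)/M$.

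## 4 Main Result

**Theorem 2 (Regret of AUPO).** *In every linear MDP and for every loss sequence fixed in advance,*
$$\mathrm{Reg}_K\le CL\sqrt{H^3dK\big(L+\min\{dL,\log A\}\big)}+\mathrm{poly}(d,H,L)\,K^{7/16}.$$
*The algorithm uses a number of arithmetic operations polynomial in $d,H,A,K$.*

**Proposition 3 (Lower bound).** *Let $d,H\ge4$ and $K\ge CHd^2$. For every algorithm there is a linear MDP with a fixed, known loss in which $\mathrm{Reg}_K\ge c\sqrt{H^3dK\min\{d,\log A\}}$.*

The lower bound adapts a construction of Zhou, Gu and Szepesvári (2021) and is proved in Appendix G. We compare Theorem 2 with earlier guarantees.

**No price for adversarial losses.** Fixed and adversarial losses have the same leading-order minimax regret, up to logarithms. The leading term improves on the inefficient $\widetilde O(\sqrt{d^7H^7K})$ bound of Liu, Wei and Zimmert (2024) by a factor of at least $d^{5/2}H^2$, up to logarithms. With indicator features, it recovers the tabular rate $\widetilde O(\sqrt{H^3|\mathcal S|AK})$ for $|\mathcal S|$ states per step.

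**Comparison with value-based methods.** The theorem matches the $\widetilde O(d\sqrt{H^3K})$ bound that He et al. (2023) prove for fixed losses. Its leading term is smaller when $\log A\ll d$.

**Sample complexity relative to COPOE.** By Young's inequality, the lower-order term is at most $\sqrt K+\mathrm{poly}$. For a fixed loss, a uniformly chosen $\pi_t$ is therefore $\epsilon$-optimal in expectation after $\widetilde O(H^3d\min\{d,\log A\}/\epsilon^2)+\mathrm{poly}/\epsilon$ episodes.

## 5 Technical Analysis

We may assume $M\ge4$ and $N\ge1$, since otherwise $K\le\mathrm{poly}$. An event is *negligible* if its probability is at most $e^{-L/10}$. We discard polynomially many such events, each time for a quantity polynomially bounded in $d,H,K,L$. Their total contribution is $O(1)$ when $C_1$ is large.

**Lemma 4 (Data reuse; Appendix B).** *Outside a negligible event, every answer satisfies $\|\mathrm{Query}(f)-w_f\|_\Lambda\le\varrho/(2B)$.*

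From now on we analyze the process in which any answer violating this bound is replaced by $w_f$. It agrees with the real process outside a negligible event.

Define the critic errors
$$e_h^j=\tilde w_h^j-w_{V^j_{h+1}},\qquad\Delta_h^j=U_h^j-P_hV^j_{h+1}.$$
By (3) and Lemma 4,
$$\|e^j\|_\Lambda\le\varrho,\qquad(\hat x^j-\tilde x^j)^\top e^j\ge0.\tag{5}$$
On known pairs, $\Delta=\phi^\top e$ and $|\Delta|\le\omega<1$. Since $|\hat\ell|\le2$ and $0\le b\le2$, backward induction gives $|Q_h|,|V_h|\le5(H-h+1)\le B$. On unknown pairs it follows that $-2B\le\Delta\le0$.

Let $\sigma^2(z)$ be the variance of the audited function $V$ under $P_h(\cdot|z)$. Lemma 4 also gives
$$1+\sigma^2\le\hat\sigma^2\le2+\sigma^2+4B^2\omega^2.\tag{6}$$

Let $v_i^j=\sum_h\mathbb E_{\mu^j}\|\phi\|^2_{\Lambda^{-1}}$, with $\Lambda$ taken at the refresh used by block $i$. Then
$$\mathbb E\sum_{j,i}v_i^j\le\mathrm{poly},\qquad M\,\mathbb E\sum_{j,h}\mathbb E_{\mu^j}(\omega_h^j)^2\le\mathrm{poly}\cdot\varrho^2.\tag{7}$$
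To see this, note that each block adds a feature drawn from $\mu^j$ to $\Lambda'$, and another to $\Lambda$ with probability $1/H$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011) bounds the sum of squared inverse-matrix norms of the added features by $2d\log(1+K)$. This proves (7) for the matrices available just before each block. End-of-epoch matrices are larger, and refreshing only at powers of two costs at most a factor 2.

### 5.1 Regret Decomposition

Let $\bar\ell^j$ be the average loss over the $3M$ episodes of epoch $j$.

**Lemma 5 (Appendix C).** *For every policy $\pi$,*
$$\begin{aligned}\sum_j\big[J(\mu^j;\bar\ell^j)-J(\pi;\bar\ell^j)\big]\le{}&\frac{H\log A}\beta+\underbrace{6\beta\sum_j\|\mathsf A\bar\ell^j\|^2_{\mu^j}}_{R_1}\\&+\underbrace{\sum_{j,h}\Big(\mathbb E_\pi[\hat\ell-\bar\ell]+\mathbb E_{\mu^j}\big[\bar\ell-\hat\ell+(\bar\ell-\hat\ell)^2\big]\Big)}_{R_2}+\underbrace{\sum_{j,h}\mathbb E_\pi[\Delta-b]}_{R_3}\\&+\underbrace{\sum_{j,h}\mathbb E_{\mu^j}[\Delta^2-\Delta+2u]}_{R_4}+\underbrace{2\sum_{j,h}\mathbb E_{\mu^j}\min\{1,\gamma\}}_{R_5}.\end{aligned}$$

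We fix $\pi$ and treat the terms in turn.

#### 5.1.1 The cost of freezing

The term $R_1$ can be large. The tilted episodes cancel it.

**Lemma 6 (Appendix D).** *Summing over the episodes $t$ of each epoch $j$,*
$$\mathbb E\sum_{j}\sum_t\big[J(\pi_t;\ell_t)-J(\mu^j;\ell_t)\big]\le-3M\,\mathbb ER_1+CNHdL^2+\mathrm{poly}\cdot\varrho^2.$$

#### 5.1.2 Loss estimation error

Within an epoch the losses change, but the open features are exchangeable.

**Lemma 7 (Appendix D).** $\mathbb ER_2\le14NHd/M$.

#### 5.1.3 Critic error

The bettors cannot lose more than their capital, which controls the error along the learner's policy. They cannot win much either, so the bonus covers the error along the comparator.

**Lemma 8 (Appendix E).** *We have $\mathbb ER_3\le CH(L+N\kappa^{-3})$ and*
$$M\,\mathbb ER_4\le CMHL+\mathrm{poly}\cdot(\kappa\varrho^2+\varrho\sqrt N).$$

#### 5.1.4 Sum of bonuses

**Lemma 9 (Appendix F).** $M\,\mathbb ER_5\le CNHd+CL\sqrt{H^3dK\iota}+\mathrm{poly}\cdot\varrho$.

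### 5.2 Regret Analysis (Proof of Theorem 2)

Multiply Lemma 5 by $3M$ and add Lemma 6, so that $R_1$ cancels. The leftover episodes cost at most $3MH$. Lemmas 7–9 then give
$$\mathrm{Reg}_K\le C\Big(MH^2\iota+NHdL^2+L\sqrt{H^3dK\iota}\Big)+\mathrm{poly}\cdot\Big(\kappa\varrho^2+\varrho\sqrt N+K\kappa^{-3}\Big).$$
By the choice of $M$, the first group is $O(L\sqrt{H^3dK\iota})$. We have $N\le\mathrm{poly}\cdot K^{1/2}$ and $\varrho\le\mathrm{poly}\cdot K^{1/8}$, so the second group is at most $\mathrm{poly}\cdot K^{7/16}$.

For the running time, each $Q^j(z)$ is an explicit function of $\phi(z)$ and a constant number of stored matrices and vectors. Also $\mu^j\propto\exp(-\beta\sum_{j'<j}Q^{j'})$. There are at most $KAL$ bettors per step, and the maximization in (3) has a closed form. ∎

## 6 Discussion

In linear MDPs, policy optimization can be minimax optimal and robust to adversarial losses at once. The audit may be useful elsewhere. It needs only a confidence set whose squared width is negligible, and it yields sharp control of the cumulative error.

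The result has three limitations. First, it bounds expected regret against an oblivious adversary. Obliviousness is used both for exchangeability and to keep the sealed data hidden. Second, the leading term dominates only after a polynomial burn-in of high degree, which we have not optimized. Third, the critic uses Bellman backups, so we do not obtain COPOE's robustness to transfer error. Whether that robustness is compatible with the bound of Theorem 2 is not settled here.

## Appendix A. Additional Related Literature

Per-state exponentiated weights for adversarial MDPs are due to Even-Dar et al. (2009). Luo et al. (2021) gave the first simulator-free no-regret result in our setting. For further progress on adversarial MDPs, see Tiapkin et al. (2025) and Levy et al. (2026).

Several of our tools come from earlier work.

- The soft backup (4) is mirror descent with conditional entropy (Neu et al., 2017).
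- Unknown pairs are treated as in R-max (Brafman and Tennenholtz, 2002), PC-PG and COPOE.
- Adding noise to permit adaptive data reuse is due to Dwork et al. (2015). Lemma 4 adapts the posterior argument of Jung et al. (2020).
- Choosing a prediction so that a bettor cannot profit is defensive forecasting (Vovk et al., 2005). The bettors are related to those of Orabona and Pál (2016).
- Variance-weighted regression follows Zhou et al. (2021) and He et al. (2023).
- Leave-one-out leverage bounds go back to Forster and Warmuth (2002).
- Frozen sampling distributions appear in Schneider and Zimmert (2023).

## Appendix B. Data Reuse (Proof of Lemma 4)

Fix a step and put $\varsigma=T^{1/4}$. Represent the $i$th archived next state as $s_i'=F(z_i,\zeta_i)$, where the seeds $\zeta_i$ are i.i.d. uniform. Let $\zeta_i'$ be independent copies.

Let the transcript $\mathcal T$ contain everything the learner uses, except this archive's next states and Gaussian vectors. In particular it contains all $z_i$, all queries $f_q$ and all answers. The seeds influence $\mathcal T$ only through these answers. We have
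$$\Lambda_q^{1/2}\big(\mathrm{Query}(f_q)-w_{f_q}\big)=\xi_q+\varsigma g_q-\Lambda_q^{-1/2}w_{f_q},\qquad\xi_q=\sum_i\Lambda_q^{-1/2}\phi_i\big(f_q(s_i')-Pf_q(z_i)\big).$$
So $\xi_q+\varsigma g_q$ is a function of $\mathcal T$, and therefore equals $\mathbb E[\xi_q|\mathcal T]+\varsigma\,\mathbb E[g_q|\mathcal T]$.

Replacing $\zeta_i$ by $\zeta_i'$ multiplies the likelihood of $\mathcal T$ by
$$\rho_i=\exp\sum_q\Big(g_q^\top D_{q,i}-\tfrac12\|D_{q,i}\|_2^2\Big),\qquad D_{q,i}=\varsigma^{-1}\Lambda_q^{-1/2}\phi_i\big(f_q(F(z_i,\zeta_i'))-f_q(s_i')\big),$$
where the sum is over queries made after entry $i$. Let $\Lambda_{(i)}$ be the matrix just after that entry. Then
$$\sum_q\|D_{q,i}\|_2^2\le\varepsilon_i^2:=4T\|\phi_i\|^2_{\Lambda_{(i)}^{-1}}/\varsigma^2,\qquad\sum_i\varepsilon_i^2\le4TdL/\varsigma^2.$$
The vectors $D_{q,i}/\varepsilon_i$ are predictable, so $G_i=\sum_qg_q^\top D_{q,i}/\varepsilon_i$ is 1-sub-Gaussian. Moreover,
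$$(1-\rho_i)_+\le\min\{1,|\log\rho_i|\}\le\varepsilon_i(|G_i|+1).$$

Exchanging $\zeta_i$ and $\zeta_i'$ shows that $\mathbb E[\rho_i|\mathcal T]=1$ and
$$\mathbb E[f_q(s_i')|\mathcal T]-Pf_q(z_i)=\mathbb E\big[(\rho_i-1)f_q(F(z_i,\zeta_i'))\,\big|\,\mathcal T\big].$$
The absolute value of this is at most $2\mathbb E[(1-\rho_i)_+|\mathcal T]\le2\varepsilon_i\mathbb E[|G_i|+1\,|\,\mathcal T]$.

We have $\mathbb Ee^{G_i^2/4}\le\sqrt2$ and $\mathbb Ee^{\|g_q\|_2^2/4}=2^{d/2}$. By Jensen's and Markov's inequalities, outside a negligible event,
$$\mathbb E[|G_i|\,|\,\mathcal T]\le C\sqrt L,\qquad\mathbb E[\|g_q\|_2\,|\,\mathcal T]\le C\sqrt{dL}$$
for all $i$, all $q$ and all steps. Since $\sum_i\Lambda_q^{-1/2}\phi_i\phi_i^\top\Lambda_q^{-1/2}\preceq I$, we get $\|\mathbb E[\xi_q|\mathcal T]\|_2\le C\sqrt{L\sum_i\varepsilon_i^2}$. The total error is thus at most
$$CL\sqrt{Td}/\varsigma+C\varsigma\sqrt{dL}+\sqrt d\le\varrho/(2B).\qquad∎$$

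## Appendix C. Main Analysis (Proof of Lemma 5)

Fix an epoch and write $f=\hat\ell-b+\Delta$. Then $f\le3$ and $Q_h=f_h+P_hV_{h+1}$.

*Along the comparator.* Telescoping over $h$ and using (4),
$$V_1(s_1)-J(\pi;f)=\sum_h\mathbb E_\pi[V_h-Q_h]=\frac1\beta\sum_h\mathbb E_\pi\log\frac{\mu_h^{j+1}}{\mu_h^j}.$$
The sum of the right side over $j$ is at most $H\log A/\beta$.

*Along $\mu=\mu^j$.* Let $\delta_h(s)=Q_h(s,\mu)-V_h(s)$ and $\mathcal D=\sum_h\mathbb E_\mu\delta_h$. Since $2\beta B\le1$,
$$0\le\delta_h(s)\le\beta\,\mathrm{Var}_{a\sim\mu}Q_h(s,a).$$
The function $V$ is the value function of $\mu$ for the loss $f-\delta$, and the centered version of $Q$ is $\mathsf A(f-\delta)$. Consequently
$$\mathbb E_\mu\Big[\sum_{k\ge h}\delta_k\,\Big|\,s_h\Big]\le3H+B=8H,\qquad\text{so}\qquad\mathbb E_\mu\Big(\sum_h\delta_h\Big)^2\le16H\mathcal D.$$
By (1),
$$\mathcal D\le\beta\|\mathsf A(f-\delta)\|_\mu^2\le3\beta\Big(\|\mathsf A\bar\ell\|_\mu^2+H\sum_h\mathbb E_\mu(f-\bar\ell)^2+16H\mathcal D\Big).$$
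Since $48\beta H\le1/2$, the last term can be absorbed into the left side. Also $(f-\bar\ell)^2\le3(\hat\ell-\bar\ell)^2+6b+3\Delta^2$. Using $V_1(s_1)=J(\mu;f)-\mathcal D$, we obtain
$$J(\mu;\bar\ell)-V_1(s_1)\le6\beta\|\mathsf A\bar\ell\|_\mu^2+\sum_h\mathbb E_\mu\big[\bar\ell-\hat\ell+(\bar\ell-\hat\ell)^2+2b-\Delta+\Delta^2\big].$$
Add the two parts and sum over $j$. ∎

## Appendix D. Learning the Losses

Fix an epoch and condition on the past. Let $\ell_{[i]}=\phi^\top\theta_{[i]}$ be the average loss in block $i$. The open episodes are independent. At each step their pairs $z_i$ are i.i.d., and $\mathbb E[c_i|z_i]=\ell_{[i]}(z_i)$.

### Proof of Lemma 7

Shuffle the sample by an independent uniform permutation $\tau$. This does not change the estimate. The shuffled pairs, again written $z_i$, are independent of $\tau$. Condition on them.

Suppose $p=p(z)\le1$. The unclipped estimate is $\sum_ia_ic_i$, where $a_i=\phi^\top G^+\phi_i$ and $\sum_ia_i^2=p$. Its mean is $\sum_ia_i\bar\ell(z_i)=\bar\ell(z)$.

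Given $\tau$, its variance is at most $p/4$ and its mean is $\sum_ia_i\ell_{[\tau(i)]}(z_i)$. Reveal the values $\tau(i)$ in order of decreasing $|a_i|$. Two choices of $\tau(i)$ can be coupled by a swap with a later position, which changes this mean by at most $2|a_i|$. The corresponding martingale increment therefore has variance at most $a_i^2$. The total variance is at most $5p/4$.

Since $(|x|-1)_+\le x^2/4$, clipping moves the mean by at most $p$. Hence
$$0\le\bar\ell-\mathbb E\hat\ell\le2\min\{1,p\},\qquad\mathbb E(\bar\ell-\hat\ell)^2\le5\min\{1,p\}.$$
These bounds also hold when $p>1$, because then $\hat\ell=0$.

For a fresh $z$ drawn from $\mu$, the number $p/(1+p)$, read as 1 if $p=\infty$, is its leverage among $M+1$ exchangeable points. Leverages sum to at most $d$. So $\mathbb E\,\mathbb E_\mu\min\{1,p\}\le2d/M$, and the lemma follows. ∎

### Proof of Lemma 6

Condition also on the epoch's sealed data and inner-loop answers. These are independent of its roles and open data. Let $\mathbb E_i$ denote expectation given the blocks before $i$. Put $g_i=\mathsf A\ell_{[i]}$ and $r_i=\mathbb E_i\hat g_i-g_i$. Norms and inner products of functions are taken under $\mu$.

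*Step 1: the effect of a tilt.* Let $Y$ be centered with $|Y|\le1/2$. The trajectory likelihood ratio of $\mu(1-Y)$ to $\mu$ is $Z=\prod_h(1-Y_h)$. The variable $R=Z-1+\sum_hY_h$ has mean zero under $\mu$. Since $Z\ge1+\log Z$ and $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, we have $R\ge-\sum_hY_h^2$. Thus $\mathbb E_\mu R_+=\mathbb E_\mu R_-\le\|Y\|^2$. Total losses lie in $[0,H]$, so
$$J(\mu(1-Y);\ell_{[i]})-J(\mu;\ell_{[i]})\le-\langle Y,g_i\rangle+H\|Y\|^2.$$
Now $\|Y_i\|\le\alpha\|X_i\|$, $|g_i|\le H$ and $|x-\mathrm{clip}_{[-1/4,1/4]}x|\le x^2$. The tilted episode has a uniform position in its block. Its conditional expected excess loss is therefore at most
$$-\alpha\langle X_i,g_i\rangle+2H\alpha^2\|X_i\|^2=-\alpha\big(\langle X_i,g_i\rangle-\tfrac18\|X_i\|^2\big).\tag{8}$$

*Step 2: the gain.* Define
$$\Xi=\mathbb E\Big[M\|X_{M+1}\|^2+\sum_{i\le M}\|X_i\|^2\Big],\qquad\mathcal E=\mathbb E\sum_{i\le M}\Big(\frac{\|\hat g_i\|^2}M+2\|r_i\|^2\Big).$$
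Expanding $\|X_{i+1}\|^2$ and summing gives
$$\sum_i\langle X_i,\hat g_i\rangle=\frac M2\|X_{M+1}\|^2+\sum_i\|X_i\|^2-\frac1{2M}\sum_i\|\hat g_i-X_i\|^2.$$
Using $M\ge4$ and $\langle X_i,r_i\rangle\le\|X_i\|^2/8+2\|r_i\|^2$, we get
$$\mathbb E\sum_i\big(\langle X_i,g_i\rangle-\tfrac18\|X_i\|^2\big)\ge\Xi/2-\mathcal E.$$
The recursion also gives
$$\mathsf A\bar\ell=X_{M+1}+\frac1M\sum_iX_i-\frac1M\sum_ir_i-\frac1M\sum_i(\hat g_i-\mathbb E_i\hat g_i).$$
The last sum has orthogonal increments, so $M\|\mathsf A\bar\ell\|^2\le4(\Xi+\mathcal E)$. Since $\alpha/8=18\beta$, the expected sum of (8) is at most
$$-18\beta M\|\mathsf A\bar\ell\|^2+\tfrac32\alpha\mathcal E.\tag{9}$$

*Step 3: bounding $\mathcal E$.* At a fixed step, let $\Sigma=\mathbb E_\mu\phi\phi^\top$ and $\Sigma_i=\mathbb E\hat\Sigma_i=\Sigma+(LI-\Sigma)/i$. Then $\Sigma_i\succeq\Sigma$ and $\Sigma_i\succeq LI/i$.

We use the matrix Chernoff bound (Tropp, 2012): if independent positive semidefinite matrices have norm at most $1/L$ and their means sum to $I$, then their sum is at least $I/2$ except with probability $de^{-L/8}$. Treat $LI$ as $L$ deterministic summands and whiten by $i\Sigma_i$. This gives $\hat\Sigma_i\succeq\Sigma_i/2$ outside a negligible event.

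On that event, $\|\hat\Sigma_i^{-1}y\|_{\Sigma_i}\le2\|y\|_{\Sigma_i^{-1}}$ for all $y$. For $\theta=\theta_{[i]}$ we have $\mathbb E_i\hat\theta_i-\theta=\hat\Sigma_i^{-1}(\Sigma-\hat\Sigma_i)\theta$. Moreover,
$$\|(\Sigma_i-\Sigma)\theta\|^2_{\Sigma_i^{-1}}\le\frac{dL}i,\qquad\mathbb E\|(\hat\Sigma_i-\Sigma_i)\theta\|^2_{\Sigma_i^{-1}}\le\frac1i\mathbb E_\mu\|\phi\|^2_{\Sigma_i^{-1}}\le\frac di.$$
Hence
$$\mathbb E\|\mathbb E_i\hat\theta_i-\theta\|^2_{\Sigma_i}\le CdL/i,\qquad\mathbb E\|\hat\theta_i\|^2_{\Sigma_i}\le Cd.$$
In Euclidean norm these imply $\mathbb E\|\mathbb E_i\hat\theta_i\|_2^2\le Cd$ and $\mathbb E\|\hat\theta_i\|_2^2\le Cdi$.

By Lemma 4, each backup defining $\hat\Psi$ adds an error of at most $\varrho\|\phi\|_{\Lambda^{-1}}$. Conditional expectation contracts $L^2(\mu)$. So each coordinate of $\hat\Psi_{h,k}$ is within $\varrho\sqrt{Hv_i}$ of the same coordinate of $\mathbb E_\mu[\phi_k|z_h]$, in $L^2(\mu)$. Together with (1), this gives
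$$\mathbb E\|\hat g_i\|^2\le CH^2d+\mathrm{poly}\cdot\varrho^2v_i\,i,\qquad\mathbb E\|r_i\|^2\le CH^2dL/i+\mathrm{poly}\cdot\varrho^2v_i.$$
Thus $\mathcal E\le CH^2dL^2+\mathrm{poly}\cdot\varrho^2\sum_iv_i$. Insert this in (9), sum over epochs and apply (7). ∎

## Appendix E. Guarantees for the Audit

**Lemma 10.** *Fix a step and a phase $n$. Let $y=\sum_{j\in I_n}e^j$, and let $S$ be the final matrix of the phase. Then:*

1. $\mathbb E\sum_{j\in I_n}(\hat x^j)^\top e^j\ge-1$.
2. *Outside a negligible event, $\phi(z)^\top y\le10\sqrt\iota\,\|\phi(z)\|_S$ for all $z\in\mathcal Z$.*

*Proof.* Consider the audit of $e=e^j$ in epoch $j+1$. Condition on the past, on that epoch's sealed data and answers up to the audit, and on its open pairs $z_i$ at this step. None of these queries depends on the epoch's open data. So the $s_i'$ are independent with laws $P(\cdot|z_i)$.

For a bettor $(z,\lambda)$, write $\nu=\|\phi\|^2_{\Gamma^{-1}}$. Then
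$$\phi^\top(\hat e-e)=-\phi^\top\Gamma^{-1}\Gamma_0e+\sum_ia_i\eta_i,\qquad a_i=\frac{\phi^\top\Gamma^{-1}\phi_i}{\hat\sigma(z_i)},\quad\eta_i=\frac{PV(z_i)-V(s_i')}{\hat\sigma(z_i)}.$$
By (6), the $\eta_i$ are centered, have variance at most 1, and are bounded by $2B$. Also $\sum_ia_i^2\le\nu\le\|\phi\|^2_{\Gamma_0^{-1}}$, so $|\lambda a_i\eta_i|\le1$.

By (5), $\|e\|^2_{\Gamma_0}\le1/n$. Therefore $|\lambda\phi^\top\Gamma^{-1}\Gamma_0e|\le\lambda\sqrt{\nu/n}\le\lambda^2\nu+1/(4n)$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E\exp\Big(\pm\lambda\phi^\top(\hat e-e)-2\lambda^2\nu-\frac1{4n}\Big)\le1.\tag{10}$$

Put $x=\lambda\phi^\top e$, so that $x^2\le1/(4n)$. By (10), the factor in (2) has conditional mean at most $\exp(x-x^2)\le1+x$. The total capital therefore grows in conditional mean by at most $(\tilde x^j)^\top e^j$. By (5), this is at most $(\hat x^j)^\top e^j$. The final total capital $W$ satisfies
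$$0\le\mathbb EW\le1+\mathbb E\sum_{j\in I_n}(\hat x^j)^\top e^j\le1+n\varrho.$$
This proves part 1.

For part 2, Markov's inequality gives $W\le\exp(L/4)$ except with probability $(1+n\varrho)\exp(-L/4)$. Each bettor starts with at least $1/(KAL)$. So, summing over the audits of the phase, every bettor satisfies
$$\lambda\sum\phi^\top\hat e\le2\lambda^2\sum\nu+\iota.$$
The negative sign in (10) and a union bound give, except with probability $KL\exp(1-L)$,
$$\lambda\sum\phi^\top(e-\hat e)\le2\lambda^2\sum\nu+\iota$$
for every bettor. Adding these, $\phi^\top y\le4\lambda\|\phi\|_S^2+2\iota/\lambda$. Since $S_0\preceq S\preceq(1+n)S_0$, some $\lambda$ in the grid has $\lambda\|\phi\|_S\in[\sqrt\iota/4,\sqrt\iota/2]$. That choice proves part 2. ∎

### Proof of Lemma 8: the term $R_4$

On both known and unknown pairs,
$$\Delta^2-\Delta+2u\le-\phi^\top e+CB^2\kappa\omega^2.$$
By (7), the second term contributes at most $\mathrm{poly}\cdot\kappa\varrho^2$ to $M\,\mathbb ER_4$.

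For the first term, let $x^j=\mathbb E_{\mu^j}\phi$. Given the past, the open features of epoch $j$ are independent of $\Lambda$. Hence
$$\mathbb E|(\hat x^j-x^j)^\top e^j|\le\varrho\,\mathbb E\|\hat x^j-x^j\|_{\Lambda^{-1}}\le\sqrt{\mathbb E\,\mathbb E_{\mu^j}(\omega^j)^2/M}.$$
By Cauchy–Schwarz and (7), replacing $x^j$ by $\hat x^j$ costs at most $\mathrm{poly}\cdot\varrho\sqrt N$ in $M\,\mathbb ER_4$. Part 1 of Lemma 10 bounds the resulting sum over $j<N$ by $MHL$. For $j=N$, use $|\phi^\top e|\le1+\omega^2$ and (7). ∎

### Proof of Lemma 8: the term $R_3$

Fix $h$ and a phase $n$. Write $\omega=\omega_h^n$ and $u=u_h^n$. Define the set of states at which the audit's guarantee fails:
$$\mathcal B=\Big\{s:\max_a\big(\phi(s,a)^\top y-10\sqrt\iota\,\|\phi(s,a)\|_S\big)>2\Big\}.$$

*Step 1: $\mathcal B$ is hard to reach.* By Lemma 10, we may assume that the maximum is at most 0 at all open states of epochs $1,\dots,n$. For $h=1$ this gives $s_1\notin\mathcal B$.

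Let $h\ge2$. The norms of $y$ and $S$ are polynomially bounded. Round $(y,S^{1/2})$ to a fixed grid of size $\exp(Cd^2L)$, so that the maximum changes by at most 1 at every state. Let $\mathcal B'$ be the set where the rounded maximum exceeds 1. It contains $\mathcal B$ and none of those open states.

For a fixed set $E$, consider the process
$$\exp\sum_i\Big(\tfrac12P_{h-1}(E|z_i)-\mathbf 1\{s_i'\in E\}\Big)$$
along the open transitions from step $h-1$. It is a supermartingale. A union bound over the grid gives $\sum_iP_{h-1}(\mathcal B'|z_i)\le Cd^2L$ over epochs $1,\dots,n$, outside a negligible event.

It follows that $\|w_{\mathbf 1_{\mathcal B'}}\|^2_{\Lambda'}\le d+Cd^2L\le\varrho^2$. Hence, for every $z'$,
$$P_{h-1}(\mathcal B|z')\le\min\{1,\omega_{h-1}^n(z')\}\le\frac\kappa{16}u_{h-1}^n(z')+\frac4{\kappa^2}.\tag{11}$$

*Step 2: a pointwise bound.* Let
$$R(z)=\sum_{j\in I_n}\big(\Delta^j(z)-\min\{1,\gamma^{j+1}(z)\}\big).$$
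We always have $\Delta^j\le\min\{\omega,\kappa^{-1/2}\}=\sqrt{u/\kappa}$. There are three cases.

- If $z$ is unknown at epoch $n$, then $u=1$ and $R\le nu/8$.
- If $s\in\mathcal B$, then $R\le n\sqrt{u/\kappa}\le nu/8+2n/\kappa$.
- Otherwise, $z$ is known throughout the phase, and $\sum_j\Delta^j=\phi^\top y\le10\sqrt\iota\|\phi\|_S+2$.

In the third case, the $\gamma^{j+1}$ telescope and $\min\{1,\gamma\}\ge\gamma-\gamma^2$. So
$$R\le2+10\sqrt\iota\,\|\phi\|_{S_0}+\sum_j(\gamma^{j+1})^2.$$
The middle term is at most $10\iota B\sqrt n\,\omega\le1+25\iota^2B^2n\omega^2$.

For the last term, each audit increases $\|\phi\|_S^2$ by some $\nu\le n\omega^2$. It has $\gamma\le10\sqrt\iota\,\nu/\|\phi\|_S$, with $S$ taken after the update. The ratios $\nu/\|\phi\|_S^2$ sum to at most $\log(1+n)$. Thus $\sum\gamma^2\le100\iota Ln\omega^2$. Since $u=\kappa\omega^2$ here, the choice of $\kappa$ gives $R\le3+nu/8$.

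*Step 3: summation.* Combining the cases with (11), and setting $u_0^n=0$,
$$\mathbb E_\pi R\le3+\frac n8\big(\mathbb E_\pi u_h^n+\mathbb E_\pi u_{h-1}^n\big)+\frac{8n}{\kappa^3}.$$
By monotonicity, $\sum_{n\in\{1,2,4,\dots\},\,n\le N}nu^n\le2\sum_{j\le N}u^j$. After summing over $h$ and $n$, the middle terms are therefore cancelled by the part $u^j$ of the bonus. The unaudited critic $N$ adds at most $H$. Hence $\mathbb ER_3\le CH(L+N\kappa^{-3})$. ∎

## Appendix F. Sum of Bonuses (Proof of Lemma 9)

*Step 1: total variance.* Consider the audit in epoch $j\ge2$. Let $(Q,V)=(Q^{j-1},V^{j-1})$ and $F(x)=\exp(\beta x)$. By (4),
$$F(V_h(s))=\sum_a\mu_h^j(a|s)F(Q_h(s,a)).$$
We have $Q_h\le3+P_hV_{h+1}$. On the relevant range, $F'\le2\beta$ and $F''\ge\beta^2/2$. Therefore
$$\mathbb E_{\mu^j}F(V_h)\le\mathbb E_{\mu^j}F(V_{h+1})-\frac{\beta^2}4\mathbb E_{\mu^j}\sigma_h^2+6\beta.$$
Summing over $h$ and using $F(0)-F(V_1)\le10\beta H$ gives $\sum_h\mathbb E_{\mu^j}\sigma_h^2\le64H/\beta$. By (6) and (7),
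$$\mathbb E\sum_{j\ge2,h}\mathbb E_{\mu^j}\hat\sigma^2\le CNH^2+\mathrm{poly}\cdot\varrho^2/M.\tag{12}$$

*Step 2: one audit.* Condition on the past and on $\hat\sigma$. Let $S$ be the matrix before the audit and $S'=S+\Gamma^{-1}$. For a fresh $z$ drawn from $\mu^j$, put
$$x=\phi/\hat\sigma,\qquad p=\|x\|^2_{\Gamma^{-1}},\qquad p'=\|x\|^2_{(\Gamma+S^{-1})^{-1}}.$$
By Cauchy–Schwarz and the Woodbury identity,
$$\frac{\gamma}{10\sqrt\iota}\le\frac{\phi^\top\Gamma^{-1}\phi}{\|\phi\|_{S'}}\le\|\Gamma^{-1}\phi\|_{S'^{-1}}=\hat\sigma\sqrt{p-p'}.$$
The fresh point is exchangeable with the $M$ open points. As in Lemma 7, $\Pr(p>1)\le2d/M$.

Let $\Gamma_+=\Gamma+xx^\top$. When $p\le1$, the Sherman–Morrison formula gives
$$p-p'\le4\Big(\frac p{1+p}-\frac{p'}{1+p'}\Big)=4x^\top\big(\Gamma_+^{-1}-(\Gamma_++S^{-1})^{-1}\big)x.$$
The sum of this quadratic form over all $M+1$ points is at most
$$\operatorname{tr}\big(S^{-1}(\Gamma_++S^{-1})^{-1}\big)\le\operatorname{tr}\big(S^{-1}(\Gamma+S^{-1})^{-1}\big)=\operatorname{tr}(\Gamma^{-1}S'^{-1})\le\log\frac{\det S'}{\det S}=:\chi.$$
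By exchangeability and Cauchy–Schwarz,
$$\mathbb E\,\mathbb E_{\mu^j}\min\{1,\gamma\}\le\frac{2d}M+20\sqrt{\frac\iota M\,\mathbb E\big[\mathbb E_{\mu^j}\hat\sigma^2\big]\,\mathbb E\chi}.$$

*Step 3: summation.* For each step and phase, the terms $\chi$ telescope to at most $d\log(1+n)$. Their total is at most $HdL^2$. Cauchy–Schwarz over $(j,h)$ and (12) give
$$M\,\mathbb ER_5\le4NHd+C\sqrt{\iota\,(MNH^2+\mathrm{poly}\cdot\varrho^2)\,HdL^2}.$$
Since $MN\le K$, the lemma follows. ∎

## Appendix G. Lower Bound (Proof of Proposition 3)

Let $k=\min\{d-3,\lfloor\log_2A\rfloor\}$ and $n=\lfloor(d-1)/(k+2)\rfloor$, so that $nk\ge d/8$. Put $\epsilon=k\sqrt{nH/K}/4\le1/2$.

*The instances.* The states are contexts $1,\dots,n$, with loss 1, and an absorbing goal, with loss 0. The initial state is context 1. The actions are $\{\pm1\}^k$, with duplicates if needed. Each step $h$ and context $s$ has a hidden vector $\nu_{h,s}\in\{\pm1\}^k$. Action $a$ reaches the goal with probability
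$$\frac1{2H}\Big(1+\frac\epsilon k\,a^\top\nu_{h,s}\Big),$$
and otherwise moves to a uniformly random context.

Give context $s$ the feature $(1,a/\sqrt k)/\sqrt2$ in its own block of coordinates, and give the goal one further coordinate. For $\|f\|_\infty\le1$, direct computation gives $\|w_f\|_2^2\le3n+1\le d$. The loss vector has squared norm $2n\le d$. So every instance is a linear MDP.

*The cost of a mistake.* Under every policy, the goal is avoided throughout an episode with probability at least $1/4$. Fix $2\le h\le H/2$. Each context is visited at step $h$ with probability between $1/(4n)$ and $1/n$. The optimal remaining loss from a context at step $h+1$ is at least $H/8$. So each action coordinate that disagrees with $\nu_{h,s}$ adds at least $\epsilon/(8k)$ to the regret per visit.

*The number of mistakes.* Flipping one coordinate of $\nu_{h,s}$ changes the law of the whole interaction by a KL divergence of at most
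$$\frac Kn\cdot\frac{8\epsilon^2}{Hk^2}=\frac12.$$
By Pinsker's inequality, the two laws share mass at least $1/2$. By a Chernoff bound, there are at least $K/(8n)$ visits to $(h,s)$ with probability at least $3/4$. Hence the expected numbers of mistakes on this coordinate under the two laws sum to at least $K/(32n)$.

Average over all signs and sum over the at least $Hnk/5$ coordinates. Some instance has regret at least
$$c\,Hnk\cdot\frac Kn\cdot\frac\epsilon k=\frac c4\,k\sqrt{nH^3K}\ge c'\sqrt{H^3dK\min\{d,\log A\}}.\qquad∎$$
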